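# Rate Assignment and Sharp Noise Exponents for Interval Observers of Continuous-Time Bounded Jacobian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time nonlinear systems with $n$ states whose Jacobians lie in known intervals. We ask when coordinates and gains can be chosen so that an interval observer converges at any prescribed rate. The question is settled for *mean-value estimators*, which bound the nonlinearity by its value at a center plus the global Jacobian radius times the current interval radius. A polynomial-time test, with at most $n$ linear programs, gives the answer. If the test is passed, it yields a constant coordinate transformation with fewer than $2n$ rows together with the gains. If it fails, no mean-value estimator can exceed a finite rate, whatever its order, memory or set representation. For a single output, or when the Jacobian radii may be scaled up arbitrarily, the criterion is equivalent to uniform observability of the class (time-varying nonlinearities included), and square transformations suffice. We then treat networks specified by a Jacobian sign pattern, with sensors on a zero forcing set. Under unit disturbances and measurement noise $\epsilon$, a sparse square transformation gives ultimate widths $O(\epsilon^{a_j})$, where $a$ is the value vector of an explicit simple stochastic game. When the sign-definite Jacobian entries range over a ratio of at least 11, no mean-value estimator has a better exponent in any coordinate.

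## 1 Introduction

An interval observer returns upper and lower bounds that are guaranteed to contain the state of an uncertain system. For a linear plant, the designer knows in advance what is achievable: the decay rate can be assigned freely exactly when the plant is observable. For a nonlinear plant described by Jacobian bounds, one usually picks coordinates and solves an optimization problem for the gains. If that problem is infeasible, one tries other coordinates, without knowing whether any choice will work. This paper proves a counterpart of the linear theorem for such plants in continuous time. For sign-pattern networks, it also determines the order of the best accuracy over all coordinates.

### 1.1 Literature Review

Coordinate transformations are a standard tool in interval estimation [2, 3, 4]. Every detectable linear system has a time-invariant interval observer if non-square transformations are allowed [5], where the nonlinear case is left for future work. Briat and Khammash [6] optimize peak-to-peak gains and ask whether observers of higher order would perform better.

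Our starting point is the work of Khajenejad, Pati and Yong [1] on bounded Jacobian systems. They compute $L_1$- and $\mathcal H_\infty$-optimal gains $(T,N,L)$, with $T+NC=I$, in given coordinates; see also [7]. They show by example that these gains do not replace a coordinate transformation, and they note that existing methods cannot design the two together.

For point estimation, high-gain observers assign the rate of single-output systems in triangular form [8]. Multi-output extensions rely on particular structures [9, 10], and Grip and Saberi [11] characterize when a canonical form of this kind can be reached. Zero forcing characterizes strong structural observability [12, 13]. For one chain of integrators, the best error exponents are classical [14, 15].

We make three contributions.

1. Theorem 1 is an exact polynomial-time criterion for rate assignment by mean-value estimators. It applies to given finite Jacobian bounds and any number of nonlinear outputs, and it needs no normal form. Its proof builds the coordinates and gains together by using the gain $N$ of [1] recursively.
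2. Theorem 2 relates the criterion to uniform observability and gives conditions under which square transformations suffice.
3. Theorem 3 gives the optimal noise exponents, among mean-value estimators, for sign-pattern networks with sufficiently wide Jacobian intervals. There, higher order improves the ultimate width by at most a factor independent of $\epsilon$.

## 2 Preliminaries

*Notation.* We write $\mathbb N_n=\{1,\dots,n\}$. The $j$-th row of a matrix $M$ is $M_j$, and $M_J$ collects the rows in $J$. Absolute values and inequalities are entrywise, and $<$ is strict in every entry. The Metzlerized matrix $M^{\mathrm m}$ has the diagonal of $M$ and the off-diagonal entries of $|M|$. The spectral radius is $\rho$. Two matrices are *equal on* a subspace if they agree on each of its vectors.

**Proposition 1 (Positive Systems [16]).** Let $M$ be Metzler. For $t\ge0$, the matrix $\mathrm e^{Mt}$ is nonnegative with positive diagonal. All eigenvalues of $M$ have real part below $-\alpha$ if and only if $Mp<-\alpha p$ for some $p>0$. For $\Gamma\ge0$, we have $\rho(\Gamma)<1$ if and only if $\Gamma p<p$ for some $p>0$.

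**Proposition 2 (Auerbach's Lemma [17]).** Let $\mathcal Z\subseteq\mathbb R^N$ be a subspace of dimension $k$, and let $p>0$. There are $\Xi\in\mathbb R^{N\times k}$ and $\Psi\in\mathbb R^{k\times N}$ with $\Xi\Psi=I$ on $\mathcal Z$, $|\Xi|\mathbf 1\le kp$ and $|\Psi|p=\mathbf 1$.

This is the usual statement for the norm $\max_i|z_i|/p_i$, with the dual basis extended by the Hahn–Banach theorem.

**Proposition 3 (Ball's Plank Theorem [18]).** If $X\in\mathbb R^{N\times N}$ has unit diagonal, then some $\lambda$ with $\|\lambda\|_1\le1$ satisfies $|X\lambda|\ge\mathbf 1/N$.

A *simple stochastic game* [19] is a finite directed graph with a 0-sink, a 1-sink, and max, min and average vertices that have two successors each. Its *value* is the least nonnegative vector that equals 0 and 1 at the sinks and, at every other vertex, is at least the max, min or average over the successors. The game is *stopping* if a sink is reached almost surely under all strategies.

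## 3 Problem Formulation

***System Dynamics.*** We consider
$$
\dot x=Ax+G\phi(t,Hx)+Bu+w,\qquad y=Cx+K\phi(t,Hx)+v, \tag{1}
$$
where $x\in\mathbb R^n$, $y\in\mathbb R^l$, and $H\in\mathbb R^{q\times n}$ has no zero row ($l,q\ge1$).

**Assumption 1 (Known Signals and Bounds).** The signals $u$ and $y$ are known. The noises are measurable, with $|w|\le\bar w$ and $|v|\le\bar v$. The initial state lies in a known box $\mathcal X_0$.

**Assumption 2 (Bounded Jacobian).** The map $\phi$ is known, continuous, and continuously differentiable in its second argument, with $|J^\phi|\le R$. Hence
$$
|\phi(t,h)-\phi(t,h')|\le R|h-h'|. \tag{2}
$$

We denote the class of all such plants by $\Sigma(R)$. The *entrywise case* of [1] has a vector field $f$ and an output map $h$ with $|J^f-A|\le R^f$ and $|J^h-C|\le R^h$. It corresponds to $H=I$, $q=n$, $G=[I\ \ 0]$, $K=[0\ \ I]$ and $R=\begin{bmatrix}R^f\\ R^h\end{bmatrix}$.

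**Definition 1 (Mean-Value Estimator).** Consider an estimator that returns sets $\hat{\mathcal X}_t\subseteq\mathbb R^n$, a continuous center $\hat h(t)\in\mathbb R^q$ and a continuous radius $b(t)\in\mathbb R^q$. Its *relaxed plant* is (1) with $\phi(t,Hx)$ replaced by $\phi(t,\hat h)+d$, where $d$ is measurable and $|d|\le Rb$. It is a *mean-value estimator* if, for every $t\ge0$,
$$
x(t)\in\hat{\mathcal X}_t\qquad\text{and}\qquad |Hx(t)-\hat h(t)|<b(t)
$$
for every trajectory that starts in $\mathcal X_0$ and satisfies the relaxed plant almost everywhere on $[0,t]$, with admissible noises and the recorded $u,y$.

Such an estimator is correct. By (2), the true state solves the relaxed plant up to the first time at which the strict inequality would fail, so it never fails. The definition places no restriction on order, memory, linearity or set representation. It does not cover methods that gain from further information about $\phi$, such as local Jacobian bounds or values at several points.

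**Definition 2 (Uniform Observability).** The class $\Sigma(R)$ is *uniformly observable* if, for every admissible $\phi$, every input and every $T>0$, the noise-free output on $[0,T]$ determines $x(0)\in\mathbb R^n$.

**Problem 1.** Decide whether $\Sigma(R)$ admits correct, input-to-state stable (ISS) mean-value interval observers of every exponential rate. If so, construct their coordinates and gains. For networks, determine how the smallest ultimate widths depend on the measurement noise.

## 4 Proposed Interval Observer

### 4.1 Observer Structure and Framer Property (Correctness)

A *design of order $m$* is a tuple $(S,L,M,P,Y)$ of constant matrices, with $S\in\mathbb R^{m\times n}$, such that
$$
SA-LC=MS,\qquad PS=I,\qquad YS=H. \tag{3}
$$
It is *square* if $m=n$. Put
$$
Q=SG-LK,\qquad \tilde A=M^{\mathrm m}+|Q|R|Y|. \tag{4}
$$
The design has *rate* $\alpha\ge0$ if all eigenvalues of $\tilde A$ have real part below $-\alpha$. The associated observer is
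$$
\begin{aligned}
\dot{\hat z}&=M\hat z+Q\phi(t,Y\hat z)+SBu+Ly, &\qquad \underline x&=P\hat z-|P|r,\\
\dot r&=\tilde Ar+|S|\bar w+|L|\bar v, & \overline x&=P\hat z+|P|r .
\end{aligned} \tag{5}
$$

**Lemma 1 (Correctness).** Suppose $|Sx-\hat z(0)|<r(0)$ on $\mathcal X_0$. Then (5) is a mean-value estimator, with $\hat{\mathcal X}_t=[\underline x(t),\overline x(t)]$, $\hat h=Y\hat z$ and $b=|Y|r$. If the design has rate $\alpha$, the radius dynamics are ISS with decay rate greater than $\alpha$.

*Proof.* Along the relaxed plant, $\zeta=Sx-\hat z$ satisfies $\dot\zeta=M\zeta+Qd+Sw-Lv$. Hence $\frac{d}{dt}(r-|\zeta|)\ge M^{\mathrm m}(r-|\zeta|)$ almost everywhere, and $|\zeta|<r$ by Proposition 1. Both enclosures follow, since $x-P\hat z=P\zeta$, $Hx-\hat h=Y\zeta$, and $Y$ has no zero row. The last claim follows from the linear equation for $r$. ∎

The enclosure argument also applies to continuous time-varying matrices with $\dot S+SA-LC=MS$.

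**Remark 1 (Relation to [1]).** In the entrywise case, take a square $S$ and give the transformed plant the Jacobian bounds it inherits from the class. Then $\tilde A=M^{\mathrm m}+\hat R$, where $\hat R=(|S|R^f+|L|R^h)|S^{-1}|$. For $N=0$, the comparison matrix of [1] is $(M+E)^{\mathrm m}+2\hat R$ with $|E|\le\hat R$, whichever sign-stable decomposition is chosen. It therefore lies between $M^{\mathrm m}+\hat R$ and $M^{\mathrm m}+3\hat R$. So our lower bounds apply to that comparison system, and a square design of rate $\alpha\ge0$ for $\Sigma(3R)$ gives coordinates in which the programs of [1] are feasible.

Our lower bounds use the *null experiment* $\phi=0$, $u=0$, $y=0$, $\mathcal X_0=[-1,1]^n$. Call $(\xi,d)$ a *silent solution* if, for some admissible noises,
$$
\dot\xi=A\xi+Gd+w,\qquad C\xi+Kd+v=0,\qquad \xi(0)\in[-1,1]^n. \tag{6}
$$

**Lemma 2 (Barrier).** Let $\beta(t)\in\mathbb R^q_{\ge0}$ be continuous. Suppose that for each $t\ge0$ and each $j$, some silent solution on $[0,t]$ satisfies $|d|\le R\beta$ and $|H_j\xi(t)|\ge\beta_j(t)$. Then, in the null experiment, every mean-value estimator has $\pm\xi(t)\in\hat{\mathcal X}_t$ for every silent solution with $|d|\le R\beta$.

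*Proof.* It suffices to show $b>\beta$. Otherwise, let $t$ be the first time at which $b_j(t)\le\beta_j(t)$ for some $j$. The silent solution given for $(t,j)$ and its negative both solve the relaxed plant. Hence $|\pm H_j\xi(t)-\hat h_j(t)|<b_j(t)$. This gives $\beta_j(t)\le|H_j\xi(t)|<b_j(t)$, a contradiction. ∎

### 4.2 Joint Design of Coordinates and Gains

#### 4.2.1 Reductions

Let $\mathcal V\subseteq\mathbb R^n$ be a subspace, thought of as the error directions that are not yet resolved. We associate the following objects with it.

- The *live arguments* are $\mathcal A(\mathcal V)=\{j:H_j\mathcal V\ne0\}$. The matrix $R_{\mathcal V}$ is $R$ with all other columns set to zero.
- The *live channels* are the indices of the nonzero rows of $R_{\mathcal V}$. The vectors supported on them form the space $\mathcal D(\mathcal V)$.
- For a matrix $\Pi$ with kernel $\mathcal V$, put $C_{\mathcal V}=\begin{bmatrix}C\\ \Pi A\end{bmatrix}$ and $K_{\mathcal V}=\begin{bmatrix}K\\ \Pi G\end{bmatrix}$.

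A *design on $\mathcal V$* satisfies (3) on $\mathcal V$ and has $Y_j=0$ for $j\notin\mathcal A(\mathcal V)$. Its rate is defined through (4) as before. On $\{0\}$, the empty design has every rate.

**Definition 3 (Reduction).** Let $\Lambda$ have $k$ rows, put $Z=\Lambda C_{\mathcal V}$, and suppose $\mathcal V'=\mathcal V\cap\ker Z\ne\mathcal V$. Let $U\in\mathbb R^{q\times k}$ satisfy $U_jZ=H_j$ on $\mathcal V$ for $j\in\mathcal A(\mathcal V)\setminus\mathcal A(\mathcal V')$, and $U_j=0$ otherwise. The pair $(\Lambda,U)$ is a *reduction of size $k$* from $\mathcal V$ to $\mathcal V'$ if
$$
|\Lambda K_{\mathcal V}|R_{\mathcal V'}=0\qquad\text{and}\qquad \rho(\Gamma)<1,\quad\text{where }\ \Gamma=|\Lambda K_{\mathcal V}|R|U|. \tag{7}
$$

**Lemma 3 (Extension of a Design).** Given a reduction of size $k$ from $\mathcal V$ to $\mathcal V'$, every design on $\mathcal V'$ of order $m'$ and rate $\alpha$ extends to a design on $\mathcal V$ of order $m'+k$ and rate $\alpha$.

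*Proof.* Mark the given design with primes. A matrix that vanishes on $\mathcal V'$ factors through $Z$ on $\mathcal V$. Hence there are $F_1,F_2,F_3$ such that, on $\mathcal V$,
$$
S'A-L'C=F_1Z+M'S',\qquad I=F_2Z+P'S',\qquad H=F_3Z+Y'S'.
$$
For $j\notin\mathcal A(\mathcal V')$ we have $Y'_j=0$, and we take $(F_3)_j=U_j$. Split $\Lambda=[\Lambda_1\ \ \Lambda_2]$ according to $C_{\mathcal V}$. For $\lambda>0$, set
$$
S=\begin{bmatrix}Z-\lambda\Lambda_2\Pi\\ S'\end{bmatrix},\qquad
L=\begin{bmatrix}\lambda\Lambda_1\\ L'\end{bmatrix},\qquad
M=\begin{bmatrix}ZAF_2-\lambda I& ZAP'\\ F_1&M'\end{bmatrix}, \tag{8}
$$
together with $P=[F_2\ \ P']$ and $Y=[F_3\ \ Y']$. The first block of $S$ equals $Z$ on $\mathcal V$, and the first block of $SA-LC$ is $ZA-\lambda Z$. So this is a design on $\mathcal V$.

The blocks of $Q$ are $ZG-\lambda\Lambda K_{\mathcal V}$ and $Q'$. By (7), the columns of $|\Lambda K_{\mathcal V}|R$ indexed by $\mathcal A(\mathcal V')$ vanish. For the other indices, $Y_j=[U_j\ \ 0]$. Thus $|\Lambda K_{\mathcal V}|R|Y|=[\Gamma\ \ 0]$, and
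$$
\tilde A\le\begin{bmatrix}-\lambda(I-\Gamma)+E_{11}&E_{12}\\ E_{21}&\tilde A'\end{bmatrix},
$$
where the $E_{ij}\ge0$ do not depend on $\lambda$.

Choose $p'>0$ with $\tilde A'p'<-\alpha p'$. Choose $p_1>0$ with $\Gamma p_1<p_1$, scaled so that $E_{21}p_1+\tilde A'p'<-\alpha p'$. For large $\lambda$, the vector $p=(p_1,p')$ satisfies $\tilde Ap<-\alpha p$. ∎

The term $-\lambda\Lambda_2\Pi$ in (8) plays the role of $-NC$ in the gain $T=I-NC$ of [1]. Here it acts on all directions resolved so far, whether measured or not.

To find reductions, define
$$
\mathcal R(\mathcal V)=\{(\xi,d)\in\mathcal V\times\mathcal D(\mathcal V):\ C\xi+Kd=0,\ A\xi+Gd\in\mathcal V\},
$$
and let $\mathcal V^-$ be its projection onto $\xi$. The map $\mathcal V\mapsto\mathcal V^-$ is one step of the classical invariant subspace algorithm [20], with the live channels as unknown inputs. Call $\mathcal V$ *closed* if $\mathcal V^-=\mathcal V$.

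We also use a feasibility problem in row vectors $\ell_j$ and scalars $\mu_j,s_j\ge0$, indexed by $\mathcal A=\mathcal A(\mathcal V)$:
$$
\ell_jC_{\mathcal V}=\mu_jH_j\ \text{ on }\mathcal V,\qquad
\sum_{j\in\mathcal A}\big(|\ell_jK_{\mathcal V}|R\big)_k+s_k\le\mu_k\ \ (k\in\mathcal A),\qquad
\sum_{k\in\mathcal A}s_k=1. \tag{9}
$$
Absolute values occur only on the smaller side of inequalities, so (9) is a linear program.

**Lemma 4 (Two Kinds of Reduction).**

(a) If $\mathcal V^-\ne\mathcal V$, there is a reduction to $\mathcal V^-$ of size $\dim\mathcal V-\dim\mathcal V^-$.

(b) If (9) is feasible, there are a nonempty $J\subseteq\mathcal A$ and a reduction to $\mathcal V\cap\ker H_J$ of size $|J|$.

*Proof.* (a) We have $\mathcal V^-=\{\xi\in\mathcal V:C_{\mathcal V}\xi\in K_{\mathcal V}\mathcal D(\mathcal V)\}$. Choose the rows of $\Lambda$ in the annihilator of $K_{\mathcal V}\mathcal D(\mathcal V)$, so that the rows of $Z$ are independent on $\mathcal V$ and cut out $\mathcal V^-$. Then $|\Lambda K_{\mathcal V}|R_{\mathcal V}=0$, and (7) holds with $\Gamma=0$.

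(b) Let $J_0$ be the support of $\mu$. For $j\in J_0$ and $k\in\mathcal A$, put $W_{jk}=(|\ell_jK_{\mathcal V}|R)_k/\mu_j$. By (9), $W_{jk}$ and $s_k$ vanish for $k\notin J_0$. Viewing $W$ as a square matrix on $J_0$, we have $\mu^\top W+s^\top\le\mu^\top$. Hence $\nu^\top=\sum_{i\ge0}s^\top W^i$ converges.

Let $J$ be the support of $\nu$. It consists of the indices reachable from the support of $s$ in the graph of $W$. Thus $W_{jk}=0$ for $j\in J$ and $k\notin J$. Also $\nu^\top W^i\to0$, so $\rho(W_{JJ})<1$.

Let $\Lambda$ have the rows $\ell_j/\mu_j$ for $j\in J$. Then $Z=H_J$ on $\mathcal V$, and we may take $U_J=I$. Now (7) holds with $\Gamma=W_{JJ}$. ∎

**Lemma 5 (Obstruction).** Suppose (9) is infeasible. There are $\beta\in\mathbb R^q_{\ge0}$ with support $\mathcal A$ and pairs $(\xi^j,d^j)\in\mathcal R(\mathcal V)$, for $j\in\mathcal A$, such that $|d^j|\le R\beta$ and $H_j\xi^j=\beta_j$.

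*Proof.* We may assume $\mathcal A\ne\emptyset$. Consider the vectors $s\in\mathbb R^{\mathcal A}$, of arbitrary signs, for which the first two constraints in (9) can be met with $\mu\ge0$. They form a polyhedral cone that misses the unit simplex. Strict separation gives $\beta>0$ on $\mathcal A$ with $\beta^\top s\le0$ on the cone. Extend $\beta$ by zeros.

Taking $\mu$ to be the $j$-th unit vector shows that $\beta_j\le|\ell K_{\mathcal V}|R\beta$ whenever $\ell C_{\mathcal V}=H_j$ on $\mathcal V$. By linear programming duality,
$$
\sup\{H_j\xi:\ \xi\in\mathcal V,\ C_{\mathcal V}\xi+K_{\mathcal V}d=0,\ |d|\le R\beta\}\ge\beta_j .
$$
Scaling a feasible pair gives the value $\beta_j$ exactly. Finally, $|d|\le R\beta$ implies $d\in\mathcal D(\mathcal V)$. ∎

#### 4.2.2 Observer Design

**Algorithm 1.** Start from $\mathcal V=\mathbb R^n$.

1. Replace $\mathcal V$ by $\mathcal V^-$ until $\mathcal V$ is closed.
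2. If (9) is feasible, replace $\mathcal V$ by $\mathcal V\cap\ker H_J$ as in Lemma 4(b), and return to step 1.
3. Otherwise stop. The class $\Sigma(R)$ *passes the test* if $\mathcal V=\{0\}$.

**Theorem 1 (Rate Assignment).** Suppose Assumptions 1 and 2 hold. Algorithm 1 solves at most $q$ nontrivial linear programs, and it runs in polynomial time for rational data.

(i) If $\Sigma(R)$ passes the test, then for every $\alpha\ge0$ there is a design of rate $\alpha$ and order $m\le n+q-1$. In the entrywise case, $m\le 2n-1$.

(ii) Otherwise, there are $c,\alpha_0>0$ such that, in the null experiment, every mean-value estimator satisfies
$$
\operatorname{diam}\hat{\mathcal X}_t\ge c\,\mathrm e^{-\alpha_0t}\qquad\text{for all }t\ge0,
$$
even if $\bar w=\bar v=0$. In particular, no design of any order has rate $\alpha_0$.

*Proof.* **Complexity.** Each feasible program removes a live argument, and (9) is trivially infeasible when none remains. This gives the count.

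The map $\mathcal V\mapsto\mathcal V^-$ is monotone, so step 1 returns the largest closed subspace of its input. By induction, this is the largest closed subspace of $\ker H_{\hat J}$, where $\hat J$ is the union of the sets $J$ found so far.

That subspace can be computed directly from the data. Let $\mathcal V^*(\hat J)$ be the largest output-nulling controlled invariant subspace in $\ker H_{\hat J}$, where the inputs are the channels that depend on an argument outside $\hat J$. It consists of the $\xi_0$ for which the equations
$$
\xi_{k+1}=A\xi_k+Gd_k,\qquad C\xi_k+Kd_k=0,\qquad H_{\hat J}\xi_k=0\qquad(0\le k\le n)
$$
are solvable with $d_k$ supported on those channels [20]. Gaussian elimination therefore finds it. It contains every closed subspace of $\ker H_{\hat J}$. Add to $\hat J$ all $j$ with $H_j\mathcal V^*(\hat J)=0$, and repeat. After at most $q$ repetitions $\hat J$ stops growing, and then $\mathcal V^*(\hat J)$ is closed. Each program (9) thus has polynomial bit size.

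**Proof of (i).** Start from the empty design on $\{0\}$ and apply Lemma 3 to the reductions in reverse order. The dimension drops add up to $n$. A reduction from step 1 has size equal to its drop. A reduction from step 2 exceeds its drop by at most $|J|-1$, and the sets $J$ are disjoint. Hence $m\le n+q-1$.

**Proof of (ii).** The final $\mathcal V\ne\{0\}$ is closed. So there is a linear map $F$ with $(\xi,F\xi)\in\mathcal R(\mathcal V)$ for all $\xi\in\mathcal V$. For $(\xi^0,d^0)\in\mathcal R(\mathcal V)$, the equations
$$
\dot\xi=A\xi+Gd,\qquad d=d^0+F(\xi-\xi^0),\qquad \xi(0)=\xi^0 \tag{10}
$$
define an affine flow on $\mathcal V$ along which $(\xi,d)\in\mathcal R(\mathcal V)$.

Apply this to the pairs of Lemma 5 or, if $\mathcal A=\emptyset$, to one pair $(\xi^0,0)$ with $\xi^0\ne0$. For these finitely many solutions there is $\kappa\ge1$ such that, for $\tau\ge0$,
$$
\|\xi(-\tau)\|_\infty\le\kappa\mathrm e^{\kappa\tau},\qquad \|d(-\tau)-d^0\|_\infty\le\kappa(\mathrm e^{\kappa\tau}-1).
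$$
The entries of $R\beta$ on the live channels are at least some $\eta>0$, and $d$ vanishes on the other channels. Put $\alpha_0=\max\{\kappa,\kappa^2/\eta\}$. Convexity gives $\kappa(\mathrm e^{\kappa\tau}-1)\le\eta(\mathrm e^{\alpha_0\tau}-1)$, so $|d(-\tau)|\le\mathrm e^{\alpha_0\tau}R\beta$.

Define $\beta(t)=\kappa^{-1}\mathrm e^{-\alpha_0t}\beta$. For each $t$, the shifted and scaled pair $\kappa^{-1}\mathrm e^{-\alpha_0t}(\xi,d)(\cdot-t)$ is a noise-free silent solution on $[0,t]$. Its second component is bounded by $R\beta(\cdot)$. The pair built from $(\xi^j,d^j)$ ends at a point where $H_j$ takes the value $\beta_j(t)$. For $j\notin\mathcal A$, use the zero solution. Lemma 2 now gives $\pm\kappa^{-1}\mathrm e^{-\alpha_0t}\xi^0\in\hat{\mathcal X}_t$ for a fixed $\xi^0\ne0$. The last claim follows from Lemma 1. ∎

### 4.3 Square Coordinate Transformations and Observability

**Lemma 6 (At Most $l$ Relations).** Along a chain of reductions that starts at $\mathbb R^n$, each $\mathcal R(\mathcal V)$ has codimension at most $l$ in $\mathcal V\times\mathcal D(\mathcal V)$, and each dimension drop is at most $l$.

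*Proof.* Let $\mathcal L(\mathcal V)$ be the span of the rows of $[C_{\mathcal V}\ \ K_{\mathcal V}]$, viewed as functionals on $\mathcal V\times\mathcal D(\mathcal V)$. Its dimension is the codimension in question, and it is initially at most $l$.

Suppose a reduction drops $k$ dimensions. The rows of $\Lambda[C_{\mathcal V}\ \ K_{\mathcal V}]$ span at least $k$ dimensions of $\mathcal L(\mathcal V)$, so $k\le\dim\mathcal L(\mathcal V)$. By (7), these rows vanish on $\mathcal V'\times\mathcal D(\mathcal V')$. Passing to $\mathcal V'$ adds only $k$ rows to $\Pi$. Hence $\dim\mathcal L(\mathcal V')\le\dim\mathcal L(\mathcal V)$. ∎

**Theorem 2 (Observability and Square Designs).** Suppose Assumptions 1 and 2 hold.

(i) If $\Sigma(R)$ passes the test, it is uniformly observable.

(ii) If $\Sigma(\gamma R)$ is uniformly observable for some $\gamma>q$, then $\Sigma(R)$ passes the test. For $l=1$, the value $\gamma=1$ suffices.

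(iii) If $\Sigma(lR)$ passes the test, then $\Sigma(R)$ has square designs of every rate.

*Proof.* **(i)** Let $\xi$ be the difference of two solutions with equal outputs on $[0,T]$, and let $d$ be the difference of their values of $\phi$. If $\xi$ stays in $\mathcal V$, then $C_{\mathcal V}\xi+K_{\mathcal V}d=0$. For a reduction, (2) and (7) give
$$
|Z\xi|\le|\Lambda K_{\mathcal V}|R|H\xi|\le\Gamma|Z\xi|.
$$
Thus $Z\xi=0$, and $\xi$ stays in $\mathcal V'$. By induction, $\xi=0$.

**(ii)** Suppose the algorithm stops at $\mathcal V\ne\{0\}$. It suffices to find, on a short time interval, a continuous solution $(\xi,d)\in\mathcal R(\mathcal V)$ of $\dot\xi=A\xi+Gd$ such that
$$
\xi\ne0,\qquad H_j\xi\ne0\ \ (j\in\mathcal A),\qquad |d|\le\gamma R|H\xi|.
$$
Indeed, put $\Delta_{ij}=d_iR_{ij}\operatorname{sgn}(H_j\xi)/(R|H\xi|)_i$ on the live channels and $\Delta_{ij}=0$ elsewhere. Hold $\Delta$ constant after the interval. Then $\phi(t,h)=\Delta(t)h$ is admissible for $\Sigma(\gamma R)$, and on that interval $\xi$ has the same output as the zero solution.

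If $\mathcal A=\emptyset$, use (10) with $d=0$. Otherwise, apply Proposition 3 to $X_{jk}=H_j\xi^k/\beta_j$, with the pairs of Lemma 5. The pair $(\xi^0,d^0)=\sum_k\lambda_k(\xi^k,d^k)$ satisfies $|H\xi^0|\ge\beta/q$ and $|d^0|\le R\beta$. For $\gamma>q$, the solution (10) has the required properties for a short time, by continuity.

Now let $l=1$ and $\mathcal A\ne\emptyset$. By Lemma 6, one equation $c\xi+gd=0$ cuts $\mathcal R(\mathcal V)$ out of $\mathcal V\times\mathcal D(\mathcal V)$. If $c=0$ on $\mathcal V$, take $d=0$ and a generic initial state. Otherwise put $\omega=|g|R$ and $J=\{j\in\mathcal A:\omega_j>0\}$. The set $J$ is nonempty because $\mathcal V$ is closed.

We claim that $|c\xi|\le\omega|H\xi|$ on a nonempty open subset of $\mathcal V$. This is clear if $\omega|H\xi|>0$ at some point of $\mathcal V\cap\ker c$. If there is no such point, then $H_j=\tau_jc$ on $\mathcal V$ for $j\in J$, with scalars $\tau_j$. Lemma 5 gives
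$$
\beta_j=|\tau_j|\,|gd^j|\le|\tau_j|\,\omega\beta .
$$
Multiplying by $\omega_j$ and summing over $J$ gives $\sum_J\omega_j|\tau_j|\ge1$. The claim then holds on all of $\mathcal V$.

Remove the hyperplanes $\ker H_j$, $j\in\mathcal A$, from this open set. On what remains, the feedback
$$
d_i=-\operatorname{sgn}(g_i)\,(R|H\xi|)_i\,\frac{c\xi}{\omega|H\xi|}
$$
is smooth and satisfies $c\xi+gd=0$ and $|d|\le R|H\xi|$. A local solution completes the proof.

**(iii)** The reductions found for $lR$ are reductions for $R$ with $\rho(\Gamma)<1/l$. Take one of them, with dimension drop $k\le l$, and choose $p>0$ with $\Gamma p<p/l$. Apply Proposition 2 to $Z\mathcal V$. The pair $(\Psi\Lambda,U\Xi)$ has size $k$ and defines the same $\mathcal V'$. Its matrix $\Gamma$ in (7) is at most $|\Psi|\Gamma|\Xi|$, and
$$
|\Psi|\Gamma|\Xi|\mathbf 1\le k|\Psi|\Gamma p<\mathbf 1 .
$$
It is therefore a reduction. Lemma 3 now gives order $n$. ∎

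Theorems 1 and 2 give two exact equivalences.

**Corollary 1.** For $l=1$, the class $\Sigma(R)$ has square designs of every rate if and only if it is uniformly observable. For any $l$, all classes $\Sigma(\gamma R)$, $\gamma>0$, have square designs of every rate if and only if they are all uniformly observable.

**Remark 2 (The Gap for Several Outputs).** Take $A=0$, $G=0$, $H=K=I$ and $l=n$. Uniform observability then means that the interval matrix $[C-R,C+R]$ is regular, which is co-NP-hard to decide [21]. So no polynomial-time test can coincide with observability in general, unless P = NP. The use of Ball's theorem in Theorem 2(ii) extends to dynamical systems an idea that Zhang [22] applied to this static problem.

### 4.4 Optimal Accuracy on Networks

Consider $\dot x=f(t,x)+w$ with sensors $y_i=x_i+v_i$ for $i\in\mathcal S$, where $|v_i|\le\epsilon$ and $0<\epsilon\le1$. Each node $i$ has a set of inputs $\mathcal N_i\subseteq\{0\}\cup\mathbb N_n$ that contains $i$. The index 0 stands for a disturbance: $\bar w_i=1$ if $0\in\mathcal N_i$, and $\bar w_i=0$ otherwise.

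Some pairs $(i,j)$ with $j\in\mathcal N_i\setminus\{0,i\}$ are *definite* and carry a sign $\sigma_{ij}=\pm1$. For a constant $\Omega\ge1$, the Jacobian bounds are:

- $\sigma_{ij}J^f_{ij}\in[1,\Omega]$ for definite pairs, so $A_{ij}=\sigma_{ij}(\Omega+1)/2$ and $R_{ij}=(\Omega-1)/2$;
- $J^f_{ik}\in[-\Omega,\Omega]$ for the other $k\in\mathcal N_i\setminus\{0\}$, so $A_{ik}=0$ and $R_{ik}=\Omega$;
- $J^f_{ik}=0$ otherwise.

This is (1) with $G=H=I$ and $K=0$. The set $\mathcal S$ is *zero forcing* if every nonempty $\mathcal U\subseteq\mathbb N_n\setminus\mathcal S$ admits a definite pair $(i,j)$ with $\mathcal N_i\cap\mathcal U=\{j\}$.

**Definition 4 (Noise Exponents).** Put $a_0=0$. Let $a\in[0,1]^n$ be the least vector with $a_i=1$ on $\mathcal S$ such that, for every definite pair $(i,j)$,
$$
a_j\ge\min\Big\{\min_{k\in\mathcal N_i\setminus\{j\}}a_k,\ \ \tfrac12\Big(a_i+\min_{k\in\mathcal N_j}a_k\Big)\Big\}. \tag{11}
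$$

The least vector exists because $\mathbf 1$ is a solution and the right-hand sides are monotone. The first term in (11) accounts for the other inputs of node $i$. The second is the loss from differentiating the estimate of $x_i$.

**Theorem 3 (Sharp Noise Exponents).** For the network above, the following hold.

(i) Suppose $\mathcal S$ is zero forcing, and let $\alpha\ge0$. There is a constant $\kappa$, independent of $\epsilon$, such that for every $\epsilon\in(0,1]$ some square design of rate $\alpha$ achieves
$$
\limsup_{t\to\infty}\big(\overline x_j(t)-\underline x_j(t)\big)\le\kappa\,\epsilon^{a_j}\qquad\text{for all }j.
$$
Its matrix $S$ has at most two nonzero entries per row.

(ii) Suppose $\Omega\ge11$. In the null experiment, every mean-value estimator has width at least $\epsilon^{a_j}$ in coordinate $j$, for all $j$ and all $t$.

(iii) Suppose $\Omega\ge11$ and $\mathcal S$ is not zero forcing. In the null experiment, some coordinate has width at least 1 for every mean-value estimator and all $t$, even if the noise bounds are set to zero.

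*Proof of (i).* **Step 1: ordering the nodes.** First, every real solution of (11) with the prescribed values at 0 and on $\mathcal S$ is nonnegative. Otherwise, apply the zero forcing property to the set of nodes where it is minimal. The resulting pair violates (11).

Let $\mathcal U$ be a nonempty set of non-sensor nodes. By the preceding paragraph and the minimality of $a$, the vector $a-\delta\mathbf 1_{\mathcal U}$ violates (11) for every $\delta>0$. One pair $(i,j)$ is violated along a sequence $\delta\to0$, and $j\in\mathcal U$ by monotonicity. For this pair:

- $a_k\ge a_j$ for all $k\in\mathcal N_i\setminus\{j\}$, strictly if $k\in\mathcal U$;
- $a_i+a_k\ge2a_j$ for all $k\in\mathcal N_j$, strictly if both $i$ and $k$ lie in $\mathcal U$.

Start with all non-sensor nodes in $\mathcal U$. Remove such a node $j$, call $i$ its *parent*, and repeat. Let $o_j\in\{1,2,\dots\}$ be the step at which $j$ is removed. Put $o_k=0$ for sensors and for $k=0$.

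**Step 2: target radii.** Fix $\eta\in(0,1)$, and put
$$
\Theta=\eta^{-3^n},\qquad b_k=2\,\epsilon^{a_k}\,\Theta^{1-3^{-o_k}}.
$$
We claim that for all sufficiently small $\epsilon$, each non-sensor node $j$ with parent $i$ satisfies
$$
b_k\le\eta b_j\quad(k\in\mathcal N_i\setminus\{j\}),\qquad\quad b_ib_k\le\eta b_j^2\quad(k\in\mathcal N_j). \tag{12}
$$
Where the inequality in Step 1 is strict, this follows by taking $\epsilon$ small. Where it is an equality, a node on the left was removed before $j$ or has $o=0$. The ratio $b_k/b_j$, respectively $b_ib_k/b_j^2$, is then at most $\Theta^{-3^{-o_j}}\le\eta$.

**Step 3: the design.** Put $\theta=1/(4\Omega)$. Define $z=Sx$ by $z_j=x_j$ on sensors and, for a node $j$ with parent $i$,
$$
z_j=x_j-\sigma_{ij}\lambda_jx_i,\qquad\lambda_j=\theta b_j/b_i .
$$
Since $i\in\mathcal N_i$, (12) gives $b_i<b_j$ and $\lambda_j\ge\theta/\eta$. Thus $S$ is unit triangular when the nodes are sorted by $b$.

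Let $(Ly)_j=\lambda_0y_j$ on sensors and $(Ly)_j=0$ elsewhere. Take $P=Y=S^{-1}$ and $M=(SA-LC)P$, so that $Q=S$. Put $p_j=b_j$ on sensors and $p_j=(1-\theta)b_j$ elsewhere. The rows of $P$ satisfy $P_j=I_j+\sigma_{ij}\lambda_jP_i$, with disjoint supports on the right. Induction gives $|P|p=(b_1,\dots,b_n)^\top$.

Let $g=\tilde Ap+|S|\bar w+|L|\bar v$. For a non-sensor node $j$ with parent $i$,
$$
M_j=-\lambda_j|A_{ij}|P_j+\sum_kA_{jk}P_k-\sigma_{ij}\lambda_j\sum_{k\ne j}A_{ik}P_k .
$$
The first term contributes $-\lambda_j|A_{ij}|(1-2\theta)b_j$ to the bound on $(M^{\mathrm m}p)_j$. We have $|A_{ij}|-R_{ij}=1$ and $2\theta|A_{ij}|\le\frac12$. Also, all entries of $|A|+R$ are at most $\Omega$, and $b_0=2$. Using these facts and then (12),
$$
\begin{aligned}
g_j&\le-\tfrac12\lambda_jb_j+\Omega\sum_{k\in\mathcal N_j}b_k+\lambda_j\Omega\sum_{k\in\mathcal N_i\setminus\{j\}}b_k\\
&\le-\lambda_jb_j\Big(\tfrac12-(n+1)\Omega\eta(1+\theta^{-1})\Big).
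\end{aligned}
$$
Choose $\eta$, depending only on $n,\Omega,\alpha$, so that the bracket is at least $\frac14$ and $\theta/\eta>4\alpha$. Then $g_j<-\alpha p_j$.

For a sensor, $b_j=2\epsilon$ gives $g_j\le-\lambda_0\epsilon+\Omega\sum_{k\in\mathcal N_j}b_k$. This is below $-\alpha p_j$ for large $\lambda_0$.

Hence the design has rate $\alpha$, and $\limsup r\le p$. The ultimate width in coordinate $j$ is at most $2b_j$. This proves (i) for $\epsilon$ up to some $\epsilon_0>0$. For $\epsilon\in(\epsilon_0,1]$, keep the design for $\epsilon_0$ and enlarge $\kappa$.

*Proof of (ii) and (iii).* For (ii), put $\beta_k=\epsilon^{a_k}/2$ for $0\le k\le n$. For (iii), put $\beta=\frac12\mathbf 1_{\mathcal U}$ and $\beta_0=0$, where $\mathcal U$ violates the zero forcing property. Write $D_j=\max_{k\in\mathcal N_j}\beta_k$. In both cases, every definite pair $(i,j)$ satisfies
$$
\beta_j\le\max\Big\{\max_{k\in\mathcal N_i\setminus\{j\}}\beta_k,\ \sqrt{\beta_iD_j}\Big\}. \tag{13}
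$$

Fix a node $j$ with $\beta_j>0$, and put $\lambda=2D_j/\beta_j$. Let $\mathcal P$ be the set of $i$ for which $(i,j)$ is definite and $\beta_k<\beta_j$ for all $k\in\mathcal N_i\setminus\{j\}$. Define
$$
\xi_j=\beta_j,\qquad \xi_i=\sigma_{ij}\beta_j/\lambda\ \ (i\in\mathcal P),\qquad \xi_i=0\ \text{ otherwise}.
$$
By (13), $|\xi_i|\le\beta_i/2$ for $i\ne j$.

For $k\in\mathcal N_i$, consider the intervals
$$
\mathcal I_{ik}=A_{ik}\xi_k+[-1,1]R_{ik}\beta_k\quad(k\ne0),\qquad \mathcal I_{i0}=[-2\beta_0,2\beta_0].
$$
If $(i,j)$ is definite, then $\mathcal I_{ij}$ contains $\sigma_{ij}\beta_j$. Every other $\mathcal I_{ik}$ contains $[-2\beta_k,2\beta_k]$. For a definite pair with $k\ne j$, this is because $\frac{\Omega-1}{2}-\frac{\Omega+1}{4}\ge2$.

We check that $\lambda\xi_i\in\sum_{k\in\mathcal N_i}\mathcal I_{ik}$ for every $i$. Each interval that is not mentioned contributes zero.

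- For $i=j$, the value $2D_j$ comes from an input that attains $D_j$.
- For $i\in\mathcal P$, the value $\sigma_{ij}\beta_j$ comes from $\mathcal I_{ij}$.
- For any other $i$ we need the value zero. If $(i,j)$ is definite, some input $k\ne j$ has $\beta_k\ge\beta_j$ and cancels $\sigma_{ij}\beta_j$.

Thus $\lambda\xi=A\xi+d+w$, where $|d|\le R\beta$, $|w_i|\le2\beta_0$, and $w$ is supported on the disturbed nodes. At sensors, $|\xi_i|\le\beta_i$, which is $\epsilon/2$ in (ii) and zero in (iii).

Multiplying $(\xi,d,w)$ by $\mathrm e^{\lambda(\tau-t)}$ gives a silent solution for $\tau\in[0,t]$ that ends at $\xi$. Lemma 2, with the constant barrier $(\beta_1,\dots,\beta_n)$, shows that the width in coordinate $j$ is at least $2\beta_j$. ∎

The inequalities (11) can encode any stopping game.

**Proposition 4 (Exponents Are Game Values).** The vector $a$ is part of the value vector of a simple stochastic game of polynomial size. Conversely, every stopping game gives a zero forcing network of linear size whose exponents at the game vertices are half their values.

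*Proof.* For the first claim, treat sensors as the 1-sink and index 0 as the 0-sink. Express each other node $j$ as the maximum of zero and its right-hand sides in (11), using auxiliary min, max and average vertices.

For the converse, subdivide edges so that no vertex is its own successor, and identify the 0-sink with index 0. A *probe* $(j;\mathcal K)$ is a new sensor $i$ with $\mathcal N_i=\{i,j\}\cup\mathcal K$, whose only definite input is $j$. Writing $k,k'$ for the successors of $j$, we use the following construction.

- The 1-sink $j$ has $\mathcal N_j=\{j,0\}$ and the probe $(j;\emptyset)$.
- A min vertex has $\mathcal N_j=\{j,0\}$ and the probe $(j;\{k,k'\})$.
- A max vertex has $\mathcal N_j=\{j,0\}$ and the probes $(j;\{k\})$ and $(j;\{k'\})$.
- An average vertex has $\mathcal N_j=\{j,k,k'\}$ and an auxiliary node $j'$. Here $\mathcal N_{j'}=\{j',j\}$, the pair $(j',j)$ is definite, and there are probes $(j';\{k\})$ and $(j';\{k'\})$.

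Half the value vector solves (11), with $a_{j'}=\max(a_k,a_{k'})$. So the least solution is at most this vector, and in particular at most $\frac12$ off the sensors.

Given that bound, the probes force $a_j=\frac12$ at the 1-sink. They also force the min and max inequalities, and $a_{j'}\ge\max(a_k,a_{k'})$. For an average vertex, (11) gives either $a_j\ge a_{j'}$ or $2a_j\ge a_{j'}+\min(a_k,a_{k'})$. In both cases $2a_j\ge a_k+a_{k'}$. Thus $2a$ is at least the value, and equality follows.

It remains to check zero forcing. If $\mathcal U$ contains the 1-sink, or only auxiliary nodes, a probe gives the required pair. Otherwise, the stopping property provides in $\mathcal U$ either a min or max vertex with both successors outside $\mathcal U$, or an average vertex $j$ with a successor outside $\mathcal U$. In the first case, use its probe. In the second, use a probe of $j'$ if $j'\in\mathcal U$, and the pair $(j',j)$ if not. ∎

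A chain of average vertices shows that positive exponents can be exponentially small in $n$. Stochastic games govern orders of magnitude in a related way in nonarchimedean semidefinite programming [23]. On a single chain, the design of Theorem 3 resembles a cascade high-gain observer [24].

## 5 Illustrative Examples

### 5.1 A System Without Triangular Structure

Let $y=(x_1,x_3)$ and
$$
\dot x_1=x_2+\phi_1(x_4),\qquad \dot x_2=\phi_2(x),\qquad \dot x_3=x_4+\phi_3(x_2),\qquad \dot x_4=\phi_4(x).
$$
Suppose $|\phi_1'|\le\gamma_1$ and $|\phi_3'|\le\gamma_3$, with $\gamma_1,\gamma_3>0$. The bounds on $\phi_2,\phi_4$ are arbitrary and finite.

Step 1 of Algorithm 1 stops at $\mathcal V=\{x_1=x_3=0\}$. Program (9) becomes
$$
\gamma_1\mu_2+s_4\le\mu_4,\qquad \gamma_3\mu_4+s_2\le\mu_2,\qquad s_2+s_4=1.
$$
It is feasible exactly when $\gamma_1\gamma_3<1$. In that case Lemma 3 gives square designs of every rate. If $\gamma_1\gamma_3\ge1$, Theorem 1(ii) bounds the rate for all coordinates and all orders.

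### 5.2 Noise Exponents of Coupled Chains

For a chain of $n$ integrators, measured at the first node and disturbed at the last, (11) gives $a_j=(n-j+1)/n$. These are the classical exponents [14, 15].

Now place sensors at nodes 1 and 3, and consider the network class with the pattern
$$
\dot x_1=x_2,\quad \dot x_2=\phi_2(x_6),\qquad \dot x_3=x_4+\phi_3(x_2),\quad \dot x_4=x_5,\quad \dot x_5=x_6,\quad \dot x_6=w .
$$
The four linear terms are the definite pairs. From (11),
$$
a_6\ge\frac{a_5}{2},\qquad a_5\ge\frac{2a_4}{3},\qquad a_2\ge\frac{1+a_6}{2},\qquad a_4\ge\min\Big\{a_2,\ \frac12+\frac{a_4}{3}\Big\}.
$$
These imply $a_4\ge\frac35$, and the least solution is
$$
a=\big(1,\ \tfrac35,\ 1,\ \tfrac35,\ \tfrac25,\ \tfrac15\big).
$$
Without $\phi_3$, the last three exponents would be $\frac34,\frac12,\frac14$. For $\Omega\ge11$, Theorem 3 shows that no coordinate transformation or increase in order lets a mean-value estimator recover this loss.

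## 6 Conclusion and Future Work

For continuous-time bounded Jacobian systems, we characterized when mean-value interval observers can converge at every rate. The criterion is decidable in polynomial time, and its certificates produce the coordinates and gains together. For zero forcing sign-pattern networks with $\Omega\ge11$, sparse square coordinates attain the optimal noise exponents among mean-value estimators. These exponents are values of simple stochastic games.

Some limits should be kept in mind. A class that fails the test may still have a stable observer of moderate rate. The gains in Lemma 3 and the constant in Theorem 3 are not optimized and can grow very quickly with $n$. We do not claim that the order bound $2n-1$ is minimal. Natural next steps are discrete-time systems, noise exponents for arbitrary classes $\Sigma(R)$, and estimators that exploit local Jacobian information.
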